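\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\F}{\mathbb F}
\newcommand{\bA}{\mathbf A}
\newcommand{\bV}{\mathbf V}
\newcommand{\bl}{\mathbf l}

\begin{document}
\title{How Tight Are Generalized Cut-Set Bounds for the $K$-User Injective Deterministic Interference Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kiamari and Avestimehr showed that generalized cut-set (GCS) bounds on networks of replicated users give the capacity regions of the two-user and the symmetric three-user injective deterministic interference channel (DIC). They asked whether this holds in general. We evaluate the resulting outer bound exactly, for every injective DIC with any number of users. The bound is tight whenever the interference signals of each transmitter are \emph{nested}, meaning that of any two of them one is a function of the other. This gives a single-letter capacity region for all such channels. Conversely, every transmitter that is not nested can be combined with symmetric transmitters into a channel for which the bound is loose, so the answer to the question is negative already for three users. Finally, for every injective DIC, half of any rate tuple allowed by the bound is achievable. No larger constant works for all numbers of users; the proof uses an entropy form of the finite-field Kakeya theorem.
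\end{abstract}

\section{Introduction}\label{sec:intro}
The classical cut-set bound \cite{cover} lets all receivers on one side of a cut cooperate, so it captures little of the cost of interference. It already fails to give the capacity region of the two-user deterministic interference channel (DIC) of El Gamal and Costa \cite{ec}. That channel is \emph{injective}: a receiver that knows its desired input can recover the interference exactly. Injective channels are a natural test for any general method of proving converses, and they are the subject of this paper.

One such method is the generalized cut-set (GCS) bound of Shomorony and Avestimehr \cite{gcs}, which uses a decreasing sequence of cuts. Kiamari and Avestimehr \cite{ka15} applied it to \emph{extended networks}, built from replicas of the original users. Replication was developed independently for multiple-antenna channels by Yuan, Sun and Jafar \cite{ysj}. By designing one network for each inequality, \cite{ka15} recovered the seven bounds of \cite{ec} and the 28 types of bounds that Gou and Jafar \cite{gj} found for the symmetric three-user DIC. Here \emph{symmetric} means that each transmitter causes the same interference at all other receivers. Whether the method gives the capacity region of the general DIC was left open in \cite{ka15}.

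Kiamari and Avestimehr later determined the capacity region of the symmetric injective DIC for every number of users $K$, using a direct converse \cite{ka19}. Several results allow a transmitter to affect different receivers differently, with one interference signal a degraded version of another. Layered codes are optimal for the one-to-many linear deterministic channel of Bresler, Parekh and Tse \cite{bpt}, and for a single deterministic link with two degraded disturbance constraints, as shown by Bandemer and El Gamal \cite{be}. Bae, Lee and Kang \cite{blk} found the symmetric capacity of a cyclically symmetric three-user DIC with degraded interference, under additional conditions on the channel.

In this paper, we study the outer bound $\cG$ obtained from all extended networks and all sequences of cuts together, and compare it with the capacity region $\cC$. For injective DICs with finite alphabets and arbitrary $K$, we prove the following.
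\begin{enumerate}
\item For each input distribution, the infinitely many GCS inequalities are equivalent to the feasibility of one explicit finite linear system (Theorem~\ref{th:formula}).
\item If the interference signals of each transmitter are nested, then $\cG=\cC$ (Theorems~\ref{th:cap} and~\ref{th:tight}). Different transmitters may order the receivers differently, and any cross link may be absent. This contains the tightness results of \cite{ka15} and extends the capacity result of \cite{ka19}.
\item No other transmitter can be added to this class. Every transmitter that is not nested belongs to a channel with $\cG\ne\cC$ whose other transmitters are symmetric (Theorem~\ref{th:loose}). This answers the question of \cite{ka15} negatively for every $K\ge3$.
\item For every injective DIC, $\frac12\cG\subseteq\cC\subseteq\cG$, and $\frac12$ is the largest constant for which this holds for all $K$ (Theorems~\ref{th:half} and~\ref{th:sharp}).
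\end{enumerate}

The last result comes from a repetition scheme that gives every user half of its interference-free rate. Half-rate results are familiar from interference alignment \cite{cj,ngjv}, and are known for particular linear and polynomial deterministic channels \cite{cjs,jv}. Our scheme borrows the indexing by monomials of Cadambe and Jafar \cite{cj} and, like ergodic alignment \cite{ngjv}, sends every codeword twice. It needs no algebraic structure in the channel. The matching example uses Shamir's secret sharing \cite{shamir} and the polynomial method for Kakeya sets \cite{dvir,dkss,gr}.

Section~\ref{sec:model} describes the model and states the capacity region for nested interference. Section~\ref{sec:gcs} reviews the GCS bound and extended networks. Section~\ref{sec:conv} evaluates $\cG$ and proves its tightness in the nested case, and Section~\ref{sec:ext} treats interference that is not nested. Three auxiliary proofs are given in the appendices.

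\section{System Model of the $K$-User DIC}\label{sec:model}
Let $K\ge2$ and $[K]=\{1,\dots,K\}$. Logarithms are to base two. Transmitter $j$ sends $X_j$ from a finite alphabet $\mathcal X_j$ and causes the interference $V_{ij}$ at receiver $i\neq j$. The channel is memoryless, with
\begin{equation}\label{eq:model}
V_{ij}=g_{ij}(X_j),\qquad \bV_i=(V_{ij})_{j\ne i},\qquad Y_i=f_i(X_i,\bV_i).
\end{equation}
We assume throughout that it is \emph{injective}, that is, $\bV_i$ is a function of $(X_i,Y_i)$ for every $i$.

The messages are independent and uniform, the encoders are deterministic, and receiver $i$ decodes message $i$. The capacity region $\cC$ is the closure of the set of tuples $R=(R_1,\dots,R_K)$ achievable with vanishing average error probability. By Fano's inequality and injectivity, for each $R\in\cC$ there is a sequence of codes, with rates tending to $R$ and vanishing error probability, for which
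\begin{equation}\label{eq:fano}
nR_i-o(n)\le I(X_i^n;Y_i^n)=H(Y_i^n)-\sum_{j\ne i}H(V_{ij}^n),\qquad i\in[K].
\end{equation}

An \emph{input distribution} is a distribution $p=p(q)\prod_jp(x_j|q)$, where $Q$ is a finite time-sharing variable. Let $g_{jj}$ be the identity, so that $V_{jj}=X_j$. For $A\subseteq[K]$, write $V_{A,j}=(V_{ij})_{i\in A}$. For a tuple $\bA=(A_1,\dots,A_K)$ of subsets of $[K]$, put
\begin{equation}\label{eq:phi}
\phi_i(\bA)=H(Y_i\,|\,V_{A_1,1},\dots,V_{A_K,K},Q).
\end{equation}
As $p$ varies, the vector $\phi$ of all these numbers ranges over the convex hull of a compact set, which is compact. By Carath\'eodory's theorem, $Q$ needs at most $K2^{K^2}+1$ values.

\begin{definition}
Transmitter $j$ is \emph{symmetric} if the maps $g_{ij}$, $i\ne j$, are all equal. It is \emph{nested} if, for any two of these maps, one is a function of the other.
\end{definition}

Symmetric transmitters are nested, and for $K=2$ every transmitter is symmetric. For a nested transmitter $j$, choose a permutation $\pi_j$ of $[K]$ that ranks the signals $V_{ij}$ from coarsest to finest, with $\pi_j(j)=K$. Define the \emph{layers} of the transmitter by $U_{j,\pi_j(i)}=V_{ij}$, and let $U_{j,0}$ be constant. Then $U_{j,l-1}$ is a function of $U_{j,l}$, and $U_{j,K}=X_j$. For $\bl=(l_1,\dots,l_K)$, write $U_\bl=(U_{1,l_1},\dots,U_{K,l_K})$.

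\begin{theorem}\label{th:cap}
Suppose that all transmitters of an injective DIC are nested. Then $R\in\cC$ if and only if there are an input distribution and numbers $0=r_{j,0}\le r_{j,1}\le\dots\le r_{j,K}=R_j$, $j\in[K]$, such that
\begin{equation}\label{eq:layers}
\sum_{j=1}^K\bigl(r_{j,\pi_j(i)}-r_{j,l_j}\bigr)\le H(Y_i\,|\,U_\bl,Q)
\end{equation}
for all $i\in[K]$ and all $\bl$ with $0\le l_j\le\pi_j(i)$ for every $j$.
\end{theorem}

The proof is in Section~\ref{sec:nested}, where we also show that GCS bounds on extended networks give exactly this region.

\section{Overview of the GCS Bound and Extended Networks}\label{sec:gcs}
The following is the construction of \cite{ka15}, written for $K$ users.

\begin{definition}
An \emph{extended network} is a finite set of \emph{replicas}. Each replica $u$ has a type $\tau(u)\in[K]$ and, for each $j\in[K]$, is attached to one replica $\sigma_j(u)$ of type $j$, where $\sigma_{\tau(u)}(u)=u$. A replica $u$ of type $i$ has its own message, an input $X_u\in\mathcal X_i$, and the output
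\[
Y_u=f_i\bigl(X_u,\,(g_{ij}(X_{\sigma_j(u)}))_{j\ne i}\bigr).
\]
\end{definition}

The GCS bound \cite{gcs} uses node sets $\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_{m+1}=\emptyset$. The set $\Omega_0$ contains all nodes, and a destination lies in $\Omega_c$ exactly when its source lies in $\Omega_{c+1}$. In a deterministic network, the sum rate is at most $\sum_{c=1}^m H(Y_{\overline\Omega_c}|X_{\overline\Omega_c},Y_{\overline\Omega_{c-1}})$ for some distribution of the inputs, where the bar denotes the complement.

In an extended network, such cuts correspond to an ordered partition of the replicas into groups $\mathcal L_1,\dots,\mathcal L_m$. The group $\mathcal L_c$ consists of the replicas whose destinations lie in $\Omega_{c-1}\setminus\Omega_c$, and the $c$th summand is $H(Y_{\mathcal L_c}|X_{\mathcal L_{<c}},Y_{\mathcal L_{<c}})$. By the chain rule, splitting a group only adds conditioning. The strongest bounds therefore come from linear orders $<$ on the replicas, and read
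\begin{equation}\label{eq:gcs}
\sum_uR_{\tau(u)}\le\sum_uH(Y_u\,|\,X_{<u},Y_{<u},Q).
\end{equation}
All replicas of a user employ that user's code with independent messages. Accordingly, in \eqref{eq:gcs} the inputs are independent given $Q$, and $X_u$ has the conditional distribution of $X_{\tau(u)}$ under an input distribution $p$.

\begin{definition}
Let $\cG(p)$ be the set of $R\ge0$ that satisfy \eqref{eq:gcs} for every extended network and every linear order. Let $\cG$ be the closure of $\bigcup_p\cG(p)$.
\end{definition}

One input distribution must serve all extended networks at once. Allowing it to depend on the network, or allowing correlated inputs, could only enlarge $\cG$. The next lemma is the argument of \cite{gcs,ka15}; we include it to confirm that a single distribution suffices.

\begin{lemma}\label{lem:outer}
$\cC\subseteq\cG$.
\end{lemma}
\begin{proof}
Given a code of length $n$, let $Q$ be uniform on $[n]$ and let $p$ describe the inputs at time $Q$. Run the code on an ordered extended network. Each pair $(X_u^n,Y_u^n)$ has the distribution of $(X_{\tau(u)}^n,Y_{\tau(u)}^n)$, and
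\begin{align*}
\sum_uI(X_u^n;Y_u^n)&\overset{(a)}{\le}\sum_uI(X_u^n;Y_{\le u}^n|X_{<u}^n)
=\sum_v\sum_{u\ge v}I(X_u^n;Y_v^n|X_{<u}^n,Y_{<v}^n)\\
&\overset{(b)}{=}\sum_vH(Y_v^n|X_{<v}^n,Y_{<v}^n)\le n\sum_vH(Y_v|X_{<v},Y_{<v},Q),
\end{align*}
where $(a)$ uses the independence of the inputs, and $(b)$ uses the chain rule and the fact that the inputs determine the outputs. Thus $(\frac1nI(X_i^n;Y_i^n))_{i}\in\cG(p)$. Every smaller nonnegative tuple is also in $\cG(p)$, so \eqref{eq:fano} completes the proof.
\end{proof}

\section{Converse for the $K$-User DIC}\label{sec:conv}
We first introduce the linear system that replaces the search over extended networks.

\begin{definition}
\emph{Potentials} for $R$ are real functions $s_1,\dots,s_K$ on the subsets of $[K]$ such that $s_j(\emptyset)=0$, and $s_j(A)=R_j$ whenever $j\in A$. Write $\Delta_is_j(A)=s_j(A\cup\{i\})-s_j(A)$. A \emph{term} is a pair $(i,\bA)$ with $i\notin A_i$. Let $\cS(p)$ be the set of $R\ge0$ that have potentials satisfying
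\begin{equation}\label{eq:pot}
\sum_{j=1}^K\Delta_is_j(A_j)\le\phi_i(\bA)\qquad\text{for every term }(i,\bA).
\end{equation}
\end{definition}

One may think of $s_j(A)$ as a stand-in for $\frac1nH(V_{A,j}^n)$. However, the potentials need not be the entropies of any code.

\begin{theorem}\label{th:formula}
For every injective DIC and every input distribution $p$, we have $\cG(p)=\cS(p)$. Moreover, $\cG=\bigcup_p\cS(p)$.
\end{theorem}

The next two subsections prove the two inclusions. The last assertion then follows because the union is closed: the pairs $(R,\phi)$ for which \eqref{eq:pot} is feasible form a polyhedron, and $\phi$ ranges over a compact set.

\subsection{Deriving the GCS Inequalities from Potentials}
Fix an ordered extended network. For a replica $w$ of type $j$ and any replica $u$, let
\[
A_w(u)=\{\tau(v):v<u,\ \sigma_j(v)=w\}.
\]
By injectivity, $(X_v,Y_v)$ and $(g_{\tau(v)j}(X_{\sigma_j(v)}))_{j\in[K]}$ determine each other. Hence knowing $(X_{<u},Y_{<u})$ is the same as knowing $g_{i\tau(w)}(X_w)$ for all $w$ and all $i\in A_w(u)$. The inputs are independent given $Q$, and $Y_u$ depends only on the inputs of $\sigma_1(u),\dots,\sigma_K(u)$. Therefore
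\begin{equation}\label{eq:local}
H(Y_u|X_{<u},Y_{<u},Q)=\phi_{\tau(u)}\bigl(A_{\sigma_1(u)}(u),\dots,A_{\sigma_K(u)}(u)\bigr).
\end{equation}
The only replica of type $\tau(u)$ attached to $u$ is $u$ itself. So $\tau(u)\notin A_u(u)$, and the right side of \eqref{eq:local} belongs to a term.

Let $R\in\cS(p)$, and add the inequalities \eqref{eq:pot} for these terms over all $u$. For a fixed $w$, the increments of $s_{\tau(w)}$ contributed by the replicas attached to $w$ telescope. They start at the empty set and end at a set containing $\tau(w)$, so their sum is $R_{\tau(w)}$. The result is \eqref{eq:gcs}, which proves $\cS(p)\subseteq\cG(p)$.

\subsection{Deriving an Extended Network When No Potentials Exist}
Let $R\ge0$ and $R\notin\cS(p)$. We construct an ordered extended network that violates \eqref{eq:gcs}.

Call $j$ \emph{idle} in the term $(i,\bA)$ if $A_j$ contains $i$ or $j$, and \emph{active} otherwise. The index $i$ is always active. If $j$ is idle, then $\Delta_is_j(A_j)=0$ and $V_{A_j,j}$ determines $V_{ij}$. In that case $\phi_i(\bA)$ is unchanged when $A_j$ is replaced by any other set containing $i$ or $j$.

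The unknowns in \eqref{eq:pot} are the numbers $s_j(A)$ with $\emptyset\ne A\subseteq[K]\setminus\{j\}$. The left side is $R_i$ plus an integer combination of unknowns. By Farkas' lemma, some nonnegative combination of the inequalities cancels all unknowns and gives a false inequality. The multipliers that cancel the unknowns form a rational cone, so they may be taken to be integers. We obtain a finite list $\mathcal E$ of terms $e=(i(e),\bA(e))$, with repetitions treated as distinct elements, in whose sum the unknowns cancel and for which
\begin{equation}\label{eq:delta}
\delta=\sum_{e\in\mathcal E}\bigl[R_{i(e)}-\phi_{i(e)}(\bA(e))\bigr]>0.
\end{equation}

For each $j$, form a directed multigraph whose vertices are the subsets of $[K]\setminus\{j\}$ and a sink $\top$. Each $e\in\mathcal E$ in which $j$ is active gives one arc. The arc starts at $A_j(e)$. It ends at $A_j(e)\cup\{i(e)\}$ if $i(e)\ne j$, and at $\top$ if $i(e)=j$. Cancellation of the unknowns says that in-degree equals out-degree at every vertex other than $\emptyset$ and $\top$. Every arc enlarges its set or ends at $\top$. Hence the arcs can be partitioned into paths from $\emptyset$ to $\top$, each with at most $K$ arcs. If $j$ is active in $e$, let $\psi_j(e)$ be the last element of the path containing $e$, and let $d_j(e)\le K-1$ be the number of arcs after $e$ on that path. Then $i(\psi_j(e))=j$. For $j=i(e)$, we have $\psi_j(e)=e$ and $d_j(e)=0$.

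Let $N\ge2K$. The extended network contains one copy $o_1,\dots,o_K$ of the original network, with $\sigma_j(o_i)=o_j$. It also contains a replica $(e,t)$ of type $i(e)$ for each $e\in\mathcal E$ and $t\in[N]$, with
\[
\sigma_j(e,t)=\begin{cases}(\psi_j(e),\,t+d_j(e))&\text{if $j$ is active in $e$ and $t+d_j(e)\le N$,}\\ o_j&\text{otherwise.}\end{cases}
\]
Place $o_1,\dots,o_K$ first, and order the other replicas by increasing $t$, breaking ties arbitrarily.

Consider $u=(e,t)$ with $K\le t\le N-K+1$, and let $w=\sigma_j(u)$. If $j$ is idle in $e$, then $w=o_j$ and $j\in A_w(u)$. If $j$ is active, the replicas attached to $w$ are exactly
\[
(e',\,t+d_j(e)-d_j(e')),\qquad e'\text{ on the path containing }e.
\]
All of them exist by the choice of $t$. Those preceding $u$ correspond to the arcs before $e$, so $A_w(u)=A_j(e)$. By \eqref{eq:local}, the replica $u$ contributes exactly $\phi_{i(e)}(\bA(e))$ to the right side of \eqref{eq:gcs}.

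At most $K+2K|\mathcal E|$ replicas remain, and each contributes a bounded amount. The left side of \eqref{eq:gcs} thus exceeds the right side by $(N-2K+2)\delta-O(1)$, which is positive for large $N$. Hence $R\notin\cG(p)$, and Theorem~\ref{th:formula} is proved.\hfill$\square$

\begin{remark}
For $K=2$, the unknowns cancel in the sum of the terms $(1,(\{2\},\emptyset))$ and $(2,(\emptyset,\{1\}))$. This gives $R_1+R_2\le H(Y_1|V_{21},Q)+H(Y_2|V_{12},Q)$. The construction then produces chains of alternating replicas, like the one designed for this bound in \cite{ka15}.
\end{remark}

\begin{remark}
Grouping $n$ channel uses into one before applying the method gives no improvement. For the grouped channel, each $\phi_i(\bA)$ is at most $n$ times its single-letter value when a uniform time index is included in $Q$. By Theorem~\ref{th:formula}, the grouped bound is therefore contained in $n\cG$. Taking $n$ independent copies of $(Q,X_1,\dots,X_K)$ multiplies $\phi$ by exactly $n$, so the grouped bound equals $n\cG$.
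\end{remark}

\subsection{Tightness for Nested Interference}\label{sec:nested}
\begin{theorem}\label{th:tight}
If all transmitters of an injective DIC are nested, then $\cG=\cC$.
\end{theorem}

Achievability uses the multilayer form of the Han--Kobayashi scheme \cite{hk}, as in \cite{bpt,be,blk}. We need the following version, which is proved in Appendix~\ref{app:sup}.

\begin{lemma}\label{lem:sup}
Let all transmitters be nested, let $p$ be an input distribution, and let $0=r_{j,0}\le\dots\le r_{j,K}=R_j$ for every $j$. If \eqref{eq:layers} holds for those pairs $(i,\bl)$ in Theorem~\ref{th:cap} that satisfy $r_{i,l_i}<R_i$, then $R\in\cC$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:tight}]
By Lemma~\ref{lem:outer} and Theorem~\ref{th:formula}, it suffices to prove $\cS(p)\subseteq\cC$. Let $R\in\cS(p)$ have potentials $s_j$. Put $\lambda_j(A)=\max_{i\in A}\pi_j(i)$, with $\lambda_j(\emptyset)=0$, so that $V_{A,j}$ and $U_{j,\lambda_j(A)}$ determine each other. Define
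\[
\tilde r_{j,l}=\min\{s_j(A):\lambda_j(A)\ge l\},\qquad r_{j,l}=\max\{\tilde r_{j,l},0\}.
\]
Both sequences are nondecreasing in $l$, and we have $r_{j,0}=0$ and $r_{j,K}=R_j$.

Fix $(i,\bl)$ as in Lemma~\ref{lem:sup}, and let $A_j$ attain the minimum defining $\tilde r_{j,l_j}$. Since $s_i(A_i)\le r_{i,l_i}<R_i$, we have $i\notin A_i$, so $(i,\bA)$ is a term. Then
\[
\sum_j(r_{j,\pi_j(i)}-r_{j,l_j})\overset{(a)}{\le}\sum_j(\tilde r_{j,\pi_j(i)}-\tilde r_{j,l_j})\overset{(b)}{\le}\sum_j\Delta_is_j(A_j)\le\phi_i(\bA)\overset{(c)}{\le}H(Y_i|U_\bl,Q).
\]
Step $(a)$ holds because taking positive parts cannot increase a nonnegative difference. Step $(b)$ holds because $\lambda_j(A_j\cup\{i\})\ge\pi_j(i)$, and $(c)$ because $\lambda_j(A_j)\ge l_j$. Lemma~\ref{lem:sup} now gives $R\in\cC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cap}]
Sufficiency follows from Lemma~\ref{lem:sup}. For necessity, take codes as in \eqref{eq:fano} and put $r_{j,l}=\frac1nH(U_{j,l}^n)$. These numbers are nondecreasing in $l$, with $r_{j,0}=0$ and $r_{j,K}\to R_j$. With $Q$ a uniform time index,
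\[
n\sum_j(r_{j,\pi_j(i)}-r_{j,l_j})\overset{(a)}{=}H(X_i^n,\bV_i^n|U_\bl^n)\overset{(b)}{\le}H(Y_i^n|U_\bl^n)+o(n)\le nH(Y_i|U_\bl,Q)+o(n),
\]
where $(a)$ uses nestedness and the independence of the inputs, and $(b)$ uses Fano's inequality and injectivity. The numbers $r_{j,l}$ are bounded, and the entropies $H(Y_i|U_\bl,Q)$ are coordinates of $\phi$, which lies in a compact set. Passing to a convergent subsequence gives \eqref{eq:layers}.
\end{proof}

\section{Extension to Interference That Is Not Nested}\label{sec:ext}
Theorem~\ref{th:formula} makes it possible to prove that a rate tuple survives every extended network, by exhibiting potentials for it. When we specify a potential $s_j$ below, we give only its values on nonempty sets that do not contain $j$.

\subsection{The Class of Nested Transmitters Cannot Be Enlarged}
\begin{theorem}\label{th:loose}
Let $K\ge3$, and let $g_{21},\dots,g_{K1}$ be any maps on a finite alphabet $\mathcal X_1$ that are not nested. There is an injective $K$-user DIC with $\cG\ne\cC$ in which transmitter 1 has this alphabet and these maps, and all other transmitters are symmetric.
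\end{theorem}

The theorem concerns classes of channels. It does not assert that every individual channel with a non-nested transmitter has $\cG\ne\cC$.

\begin{proof}
After relabeling, neither of $Z_2=g_{21}(X_1)$ and $Z_3=g_{31}(X_1)$ is a function of the other. Regard both as elements of $\mathbb Z_m$ for some sufficiently large $m\ge4$, and put $L=\log m\ge2$. Receivers 2 and 3 will lose rate according to the entropies of $Z_2^n$ and $Z_3^n$, so they play the role of the disturbance constraints of \cite{be}. Each user $i\ge4$ has $X_i\in\mathbb Z_m$, causes no interference (its maps are constant), and receives $Y_i=(X_i,\bV_i)$. In the input distributions below, $Q$ is constant and all inputs other than $X_1$ are uniform.

Let $\Gamma$ be the bipartite graph whose edges are the pairs $(g_{21}(x),g_{31}(x))$, $x\in\mathcal X_1$. We denote values of $Z_2$ by the letter $a$ and values of $Z_3$ by the letter $b$. Any distribution on the edges is induced by some distribution of $X_1$.

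\smallskip
\noindent\textbf{Case 1: $\Gamma$ contains a path with three edges.}
Let the edges be $(a_0,b_0)$, $(a_0,b_1)$ and $(a_1,b_1)$. Put $\alpha=\mathbf 1\{Z_2=a_1\}$ and $\beta=\mathbf 1\{Z_3\ne b_0\}$. Users 2 and 3 have inputs in $\mathbb Z_m$ and cause no interference, and
\[
Y_1=\alpha+\beta\in\{0,1,2\},\qquad Y_2=X_2+Z_2,\qquad Y_3=X_3+Z_3,
\]
where the last two sums are modulo $m$. This channel is injective.

If $(a_1,b_0)$ is not an edge, give each edge of the path probability $1/3$ and set $\rho=4/3$. Then $H(Y_1|Z_2)=H(Y_1|Z_3)=2/3$. If $(a_1,b_0)$ is an edge, give probability $1/3$ to each of $(a_0,b_0),(a_1,b_1)$ and probability $1/6$ to each of $(a_0,b_1),(a_1,b_0)$, and set $\rho=\log3$. Then $H(Y_1|Z_2)=H(Y_1|Z_3)=\log3-2/3$. In both situations $Y_1$ is uniform, and
\begin{equation}\label{eq:case1}
H(Y_1)\ge\rho,\qquad H(Y_1|Z_2)\ge\rho/2,\qquad H(Y_1|Z_3)\ge\rho/2.
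\end{equation}

Consider $R=(\rho,\,L-\rho/2,\,L-\rho/2,\,0,\dots,0)$. Let $s_1(\{2\})=s_1(\{3\})=\rho/2$, let $s_1=\rho$ on all other sets, and let $s_j=0$ for $j\ge2$. For $i=1$, \eqref{eq:pot} follows from \eqref{eq:case1}. For $i\ge2$ we have $\phi_i(\bA)\ge L$, while the left side of \eqref{eq:pot} is at most $(L-\rho/2)+\rho/2$ if $i\in\{2,3\}$, and at most $\rho\le L$ if $i\ge4$. Hence $R\in\cG$.

Suppose that $R\in\cC$. Applying \eqref{eq:fano} to users 2 and 3 gives $H(\alpha^n)+H(\beta^n)\le H(Z_2^n)+H(Z_3^n)\le n\rho+o(n)$. Applying it to user 1 gives $H(\alpha^n,\beta^n)\ge H(Y_1^n)\ge n\rho-o(n)$. Therefore
\begin{equation}\label{eq:wring}
I(\alpha^n;\beta^n)=o(n),\qquad H(Y_1^n)\ge n\rho-o(n).
\end{equation}
Appendix~\ref{app:wring} shows that these two relations are incompatible. Thus $R\notin\cC$.

\smallskip
\noindent\textbf{Case 2: $\Gamma$ contains no path with three edges.}
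Since neither of $Z_2,Z_3$ is a function of the other, some vertex $a$ has two neighbors $b_0,b_1$, and some vertex $b$ has two neighbors $a_0,a_1$. Every neighbor of $b$ has degree one, since otherwise there would be a path with three edges. In particular, $a$ is not adjacent to $b$, and the bit $B=\mathbf 1\{Z_3=b\}$ is also a function of $Z_2$. Put $D=\mathbf 1\{Z_2=a_1\text{ or }Z_3=b_1\}$.

User 2 has input $X_2=(X_2',W)\in\mathbb Z_m\times\{0,1\}$ and causes the interference $W$ at every other receiver. User 3 has input in $\mathbb Z_m$ and causes no interference. Let
\[
Y_1=(B,\,D\oplus W),\qquad Y_2=(X_2'+Z_2,\,W),\qquad Y_3=(X_3+Z_3,\,W).
\]
This channel is injective. For $R\in\cC$, \eqref{eq:fano} gives, up to $o(n)$,
\begin{align*}
nR_1&\le H(B^n)+n-H(W^n), & nR_2&\le nL+H(W^n)-H(Z_2^n),\\
nR_1&\overset{(a)}{\le} H(Z_2^n)+H(Z_3^n)-H(B^n), & nR_3&\le nL-H(Z_3^n),
\end{align*}
where $(a)$ holds because $I(X_1^n;Y_1^n)\le H(Z_2^n,Z_3^n)$ and $B$ is a function of each of $Z_2$ and $Z_3$. Adding the four inequalities, we get
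\begin{equation}\label{eq:case2}
2R_1+R_2+R_3\le2L+1.
\end{equation}

The tuple $R=(\frac32,\,L-\frac12,\,L-1,\,0,\dots,0)$ violates \eqref{eq:case2}. To see that it lies in $\cG$, give probability $1/4$ to each of $(a,b_0),(a,b_1),(a_0,b),(a_1,b)$. Then $(B,D)$ is uniform and $H(D|Z_2)=H(D|Z_3)=\frac12$. Let $s_1(\{2\})=s_1(\{3\})=1$, and let $s_1=\frac32$ on all other sets. Let $s_2=\frac12$, and let $s_j=0$ for $j\ge3$. The conditioning in $\phi_i(\bA)$ reveals $W$ exactly when $A_2\ne\emptyset$. Each entry of the following table gives an upper bound on the left side of \eqref{eq:pot}, followed by a lower bound on its right side.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|c}
 & A_2=\emptyset & A_2\ne\emptyset\\\hline
i=1,\ A_1=\emptyset & 2\le2 & \frac32\le2\\
i=1,\ A_1=\{2\}\text{ or }\{3\} & 1\le1 & \frac12\le\frac12\\
i=1,\ \text{any other }A_1 & \frac12\le1 & 0\le0\\
i\in\{2,3\} & L+\frac12\le L+1 & L\le L\\
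i\ge4 & 2\le L & \frac32\le L
\end{array}
\]
Thus $R\in\cG\setminus\cC$.
\end{proof}

\subsection{Achieving Half of the Outer Bound}
The loss exhibited in Theorem~\ref{th:loose} is limited by a factor that depends neither on $K$ nor on the alphabets.

\begin{theorem}\label{th:half}
For every injective DIC and every input distribution, the tuple with $R_i=\frac12H(Y_i|\bV_i,Q)$ for all $i$ lies in $\cC$. Consequently, $\frac12\cG\subseteq\cC\subseteq\cG$.
\end{theorem}
\begin{proof}
Taking $A_i=\emptyset$ and $A_j=\{i\}$ for $j\ne i$ in \eqref{eq:pot} shows that every $R\in\cS(p)$ satisfies $R_i\le H(Y_i|\bV_i,Q)$. It therefore suffices to prove the first assertion.

Fix $\eta\in(0,1)$. We have $I(X_i;Y_i,\bV_i|Q)=H(Y_i|\bV_i,Q)$. Draw $Q^n$, draw $K$ codebooks independently given $Q^n$, and apply the point-to-point random coding argument to each user. This yields fixed codebooks $x_i^n(\cdot)$ of sizes $\lceil2^{n(1-\eta)H(Y_i|\bV_i,Q)}\rceil$ with the following property. When the $K$ messages are independent and uniform, every message $i$ is decoded correctly from $(Y_i^n,\bV_i^n)$, except with total probability $\epsilon_n\to0$. We now arrange for each receiver to learn the interference that this decoder needs.

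For $d\ge0$, let $\mathcal D_d$ be the set of vectors of $K$ nonnegative integers with sum $d$, and let $\mathbf e_j$ be the $j$th unit vector. Transmission uses blocks of length $n$, indexed by $\mathcal D_d\cup\mathcal D_{d+1}$. User $j$ has one independent message $m_j(\mathbf a)$ for each $\mathbf a\in\mathcal D_d$. It sends $x_j^n(m_j(\mathbf a))$ in both block $\mathbf a$ and block $\mathbf a+\mathbf e_j$. This leaves the blocks $\mathbf b\in\mathcal D_{d+1}$ with $b_j=0$. In these, user $j$ sends the codewords of independent uniform dummy messages that are known to everyone.

Receiver $i$ processes the indices $\mathbf a\in\mathcal D_d$ in order of decreasing $a_i$. Each index is processed in two steps.
\begin{enumerate}
\item In block $\mathbf a+\mathbf e_i$, each user $j\ne i$ sends either a dummy message or the message with index $\mathbf a+\mathbf e_i-\mathbf e_j$. That index has $i$th coordinate $a_i+1$, so its interference was found earlier, in step 2. The receiver thus knows all the interference in this block, and decodes $m_i(\mathbf a)$.
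\item The receiver now knows its desired input in block $\mathbf a$. By injectivity, it recovers $g_{ij}(x_j^n(m_j(\mathbf a)))$ for every $j\ne i$.
\end{enumerate}
The procedure can start, because at the first index $\mathbf a=d\mathbf e_i$ all interferers in step 1 send dummy messages.

It succeeds whenever the decoders, given the true interference, succeed in all blocks of $\mathcal D_{d+1}$. In each such block the $K$ messages are independent and uniform, so the error probability is at most $|\mathcal D_{d+1}|\epsilon_n$. By averaging, the dummy messages can be fixed without exceeding this bound. For fixed $d$ and $n\to\infty$, user $i$ achieves the rate
\[
\frac{|\mathcal D_d|}{|\mathcal D_d|+|\mathcal D_{d+1}|}\,(1-\eta)H(Y_i|\bV_i,Q)=\frac{d+1}{2d+K+1}\,(1-\eta)H(Y_i|\bV_i,Q).
\]
Letting $d\to\infty$ and $\eta\to0$ completes the proof.
\end{proof}

\subsection{Optimality of the Factor One Half}
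\begin{theorem}\label{th:sharp}
Let $k\ge1$ be an integer and let $K\ge k+2$ be a prime power. There is a linear injective $K$-user DIC, in which only one transmitter causes interference, such that $\gamma\cG\subseteq\cC$ implies
\begin{equation}\label{eq:gamma}
\gamma\le\frac12\cdot\frac{k+2}{k+1}\left(1+\frac{\log(k+2)}{\log K}\right).
\end{equation}
For $k=\lceil\log K\rceil$ and $K\to\infty$, the right side is $\frac12+O(\log\log K/\log K)$.
\end{theorem}

The proof uses the following entropy inequality, proved in Appendix~\ref{app:kakeya}. It is a variant of the Kakeya bound for curves of Dvir, Kopparty, Saraf and Sudan \cite{dkss}. Green and Ruzsa \cite{gr} obtained an entropy inequality of this kind for lines.

\begin{lemma}\label{lem:kakeya}
Let $\F$ be a field with $K\ge k+2$ elements. Let $P$ be a random polynomial in one variable, of degree at most $k$, whose coefficients lie in $\F^n$ and have any joint distribution. Then
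\[
H(P(0))\le\max_{a\in\F\setminus\{0\}}H(P(a))+n\log(k+2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Index the users by the field $\F$ with $K$ elements. The input of user $0$ is a polynomial $P$ over $\F$ of degree at most $k$. Each user $a\ne0$ has an input $X_a\in\F$ and causes no interference. Let $g_{a0}(P)=P(a)$, and
\[
Y_0=P(0),\qquad Y_a=X_a+P(a)\quad(a\ne0).
\]
The channel is linear and injective. Its interference signals are the shares of the secret $Y_0$ in Shamir's scheme \cite{shamir}.

Take uniform inputs, and let $\rho=\frac{k+1}{k+2}\log K$. For $R=(\rho,\dots,\rho)$, choose
\[
s_0(A)=\rho\min\Bigl\{1,\frac{|A|}{k+1}\Bigr\},\qquad s_a=0\quad(a\ne0).
\]
At receiver $0$, the left side of \eqref{eq:pot} is $\rho-s_0(A_0)$, which vanishes if $|A_0|\ge k+1$. If $|A_0|\le k$, then $P(0)$ is independent of $(P(a))_{a\in A_0}$, and the right side is $\log K\ge\rho$. At a receiver $a\ne0$, the left side is at most $\rho+\rho/(k+1)=\log K$, and the right side is $\log K$. Hence $(\rho,\dots,\rho)\in\cG$.

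Now suppose that $(\gamma\rho,\dots,\gamma\rho)\in\cC$. A length-$n$ input of user $0$ is a polynomial $P^n$ with coefficients in $\F^n$. By \eqref{eq:fano},
\[
n\gamma\rho\le H(P^n(0))+o(n),\qquad n\gamma\rho\le n\log K-\max_{a\ne0}H(P^n(a))+o(n).
\]
Adding these and using Lemma~\ref{lem:kakeya} gives $2\gamma\rho\le\log K+\log(k+2)$, which is \eqref{eq:gamma}.
\end{proof}

\section{Conclusion}\label{sec:concl}
For injective DICs, we reduced all GCS bounds on extended networks to one finite linear system for each input distribution. The resulting region is the capacity region when every transmitter is nested, and this class of transmitters cannot be enlarged. For arbitrary injective DICs, the region overestimates capacity by a factor of at most two, and this factor is approached as the number of users grows. We have not determined the capacity region when the interference is not nested. The worst ratio between the bound and capacity for a fixed $K\ge3$ also remains to be found.

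\appendices
\section{Proof of Lemma~\ref{lem:sup}}\label{app:sup}
Fix $\eta\in(0,1)$. Split message $j$ into parts $m_{j,1},\dots,m_{j,K}$, where $m_{j,l}$ takes $\lceil2^{n(1-\eta)(r_{j,l}-r_{j,l-1})}\rceil$ values. Draw $Q^n$ i.i.d.\ from $p(q)$. For each prefix $(m_{j,1},\dots,m_{j,l})$, draw a sequence $u_{j,l}^n$ independently, letter by letter, from $p(u_{j,l}|u_{j,l-1},q)$, given $Q^n$ and the sequence of the parent prefix. User $j$ sends $u_{j,K}^n$. Since each layer determines the preceding ones, the layers of a codeword have the joint distribution prescribed by $p$ in each letter. In particular, the interference at receiver $i$ is $u_{j,\pi_j(i)}^n$.

A \emph{candidate} at receiver $i$ consists of a prefix of length $\pi_j(i)$ for each $j$. It determines $(x_i^n,\mathbf v_i^n)$, and hence an output sequence. The receiver picks any candidate that reproduces $Y_i^n$ and declares its message $i$. The true candidate always reproduces $Y_i^n$.

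Consider a candidate whose message $i$ is wrong, and let $l_j$ be the length of its longest common prefix with the true message $j$. The part $m_{i,l_i+1}$ takes more than one value, so $r_{i,l_i}<R_i$. Thus \eqref{eq:layers} holds for $(i,\bl)$, and its right side $h=H(Y_i|U_\bl,Q)$ is positive. It also follows from \eqref{eq:layers} that there are at most $2^{K^2}2^{n(1-\eta)h}$ candidates with this $\bl$.

Given $Q^n$ and the true $U_\bl^n$, the output of such a candidate is independent of $Y_i^n$ and has the same distribution. It therefore matches $Y_i^n$ with conditional probability $p(Y_i^n|U_\bl^n,Q^n)$. By the law of large numbers, this is at most $2^{-n(1-\eta/2)h}$ with probability tending to one. The probability that some candidate with this $\bl$ matches is thus at most $o(1)+2^{K^2}2^{-n\eta h/2}$.

There are finitely many pairs $(i,\bl)$, so the average error probability tends to zero. Fixing $Q^n$ and the codebooks shows that $(1-\eta)R$ is achievable. Let $\eta\to0$.\hfill$\square$

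\section{Proof That \eqref{eq:wring} Is Impossible}\label{app:wring}
Let $\mathcal P$ be the compact set of distributions of $(\alpha,\beta)$ induced by distributions of $X_1$. Let $\rho_0$ be the maximum of $H(\alpha+\beta)$ over the members of $\mathcal P$ under which $\alpha$ and $\beta$ are independent. We claim that $\rho_0<\rho$.

If $(a_1,b_0)$ is not an edge, the value $(\alpha,\beta)=(1,0)$ never occurs. Independence then forces one of the two bits to be constant, so $\rho_0\le1<4/3$. Otherwise $\rho=\log3$. The distribution $(p_0,p_1,p_2)$ of a sum of two independent bits satisfies $p_1^2\ge4p_0p_2$. It is therefore not uniform, and again $\rho_0<\rho$.

Fix $\rho'\in(\rho_0,\rho)$. On the compact subset of $\mathcal P$ where $H(\alpha+\beta)\ge\rho'$, the mutual information $I(\alpha;\beta)$ has a positive minimum. Hence there is $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
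H(\alpha+\beta)\le\rho'+\kappa I(\alpha;\beta)\qquad\text{on }\mathcal P.
\end{equation}
Choose $\epsilon>0$ with $\rho'+\kappa\epsilon<\rho$.

We use the wringing technique of Dueck \cite{dueck}. Start with $T=\emptyset$. As long as some time $t$ has $I(\alpha_t;\beta_t|\alpha_T,\beta_T)>\epsilon$, add it to $T$. By the chain rule,
\[
I(\alpha^n;\beta^n|\alpha_T,\beta_T)\ge I(\alpha_t;\beta_t|\alpha_T,\beta_T)+I(\alpha^n;\beta^n|\alpha_{T\cup\{t\}},\beta_{T\cup\{t\}}).
\]
The process therefore stops with $|T|\le I(\alpha^n;\beta^n)/\epsilon=o(n)$. Every conditional distribution of $(\alpha_t,\beta_t)$ given $(\alpha_T,\beta_T)$ lies in $\mathcal P$, so \eqref{eq:kappa} gives
\[
H(Y_1^n)\le2|T|+\sum_{t=1}^nH(\alpha_t+\beta_t|\alpha_T,\beta_T)\le o(n)+n(\rho'+\kappa\epsilon).
\]
This contradicts the second relation in \eqref{eq:wring}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:kakeya}}\label{app:kakeya}
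We follow the method of multiplicities of \cite{dkss}. For a polynomial $F$ in $N$ variables, the Hasse derivative $F^{(\mathbf i)}(x)$ is the coefficient of $z^{\mathbf i}$ in $F(x+z)$. The multiplicity $\operatorname{mult}(F,x)$ is the least $|\mathbf i|$ for which $F^{(\mathbf i)}(x)\ne0$. We use three facts \cite[Lemma 5, Proposition 6 and Lemma 8]{dkss}:
\begin{itemize}
\item[(i)] $\operatorname{mult}(F^{(\mathbf i)},x)\ge\operatorname{mult}(F,x)-|\mathbf i|$.
\item[(ii)] $\operatorname{mult}(F\circ c,a)\ge\operatorname{mult}(F,c(a))$ for every polynomial map $c$.
\item[(iii)] If $F\ne0$, then $\sum_{x\in\F^N}\operatorname{mult}(F,x)\le K^{N-1}\deg F$.
\end{itemize}
Say that $E\subseteq\F^N$ \emph{reaches} a point $y$ if there is a polynomial $c$ of degree at most $k$, with coefficients in $\F^N$, such that $c(0)=y$ and $c(a)\in E$ for all $a\ne0$.

\smallskip
\noindent\textbf{Step 1: if $E$ reaches every point of $\F^N$, then $|E|\ge(K/(k+2))^N$.}
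For $\ell\ge1$, put $M=(k+2)\ell$ and $D=\ell K-1$. Suppose that $|E|\binom{M+N-1}{N}<\binom{D+N}{N}$. Counting linear constraints gives a nonzero $F$ of degree at most $D$ with multiplicity at least $M$ at every point of $E$.

Fix $y$, a polynomial $c$ by which $E$ reaches $y$, and $\mathbf i$ with $|\mathbf i|<\ell$. By (i) and (ii), the univariate polynomial $F^{(\mathbf i)}\circ c$ has at least $(K-1)(k+1)\ell\ge k\ell K$ zeros, counted with multiplicity. Its degree is at most $kD<k\ell K$. It is therefore zero, and so $F^{(\mathbf i)}(y)=0$. Thus $\operatorname{mult}(F,y)\ge\ell$ for every $y$. This contradicts (iii), since $D<\ell K$. Hence
\[
|E|\ge\binom{\ell K+N-1}{N}\Big/\binom{(k+2)\ell+N-1}{N},
\]
and the claim follows on letting $\ell\to\infty$.

\smallskip
\noindent\textbf{Step 2: if $E$ reaches every point of $S\ne\emptyset$, then $|S|\le(N\ln K+2)(k+2)^N|E|$.}
Take $J=\lceil K^N(N\ln K+1)/|S|\rceil$ independent uniform translates of $S$. A given point is missed by all of them with probability at most $e^{-J|S|/K^N}<K^{-N}$. So some $J$ translates of $S$ cover $\F^N$. The union of the corresponding translates of $E$ reaches every point, and Step 1 gives $J|E|\ge(K/(k+2))^N$. The claim follows from $J\le K^N(N\ln K+2)/|S|$.

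\smallskip
\noindent\textbf{Step 3: passing to entropy.}
Stack $r$ independent copies of $P$ into one polynomial $\mathbf P$ with coefficients in $\F^N$, where $N=nr$. Fix $\epsilon>0$. For $a\in\F$, let $T_a$ be the set of values of $\mathbf P(a)$ whose probabilities lie between $2^{-r(H(P(a))+\epsilon)}$ and $2^{-r(H(P(a))-\epsilon)}$. For large $r$, the event that $\mathbf P(a)\in T_a$ for all $a$ has probability at least $1/2$.

Let $S$ be the set of values taken by $\mathbf P(0)$ on this event, and let $E=\bigcup_{a\ne0}T_a$. Then $E$ reaches every point of $S$, and
\[
|S|\ge\tfrac12\,2^{r(H(P(0))-\epsilon)},\qquad |E|\le K\,2^{r(\max_{a\ne0}H(P(a))+\epsilon)}.
\]
Apply Step 2, take logarithms and divide by $r$. Letting $r\to\infty$ and then $\epsilon\to0$ proves the lemma.\hfill$\square$

\end{document}
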